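# Infeasible stationary points that attract a null-space algorithm with exact Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null-space algorithm of Liu and Yuan may end at an infeasible stationary point of the ℓ₂ constraint violation. We ask which of these points attract it, for problems with $n$ variables and $m<n$ equality constraints, when the exact Hessian of the Lagrangian is used. Attraction means convergence from an open set of primal-dual starting points, with unit step-sizes, positive definite reduced Hessians and reduced gradients tending to zero, in spite of small relative errors in a damped Cauchy range-space step. For sufficiently short range-space steps, we prove that a nondegenerate infeasible stationary point attracts if and only if it is of one of two types. Either it is a local minimizer of the violation, or it is a saddle point of index exactly $n-m$ at which the violation has negative curvature in every direction orthogonal to the gradients of the objective and the constraints. Attracting saddle points occur in feasible problems for all $m<n$ and persist under $C^2$ perturbations. For one constraint, we give an explicit bound on the range-space steps under which no admissible choice of these steps avoids them. We also drop the condition on reduced gradients for one constraint with a Lipschitz Hessian. Then, under explicit bounds on the parameters, every nonsingular saddle point of index $n-1$ captures an open set of starting points, for every objective whose gradient is nonzero there.

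**Key words:** null-space technique, exact Hessian, infeasible stationary point, saddle point, equality constrained optimization

## 1. Introduction

We study the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $h:\Re^n\to\Re^m$ are twice continuously differentiable and $1\le m<n$. The violation of the constraints is measured by $c(x)=\frac12\|h(x)\|^2$. A point with $h(x)\ne0$ and $\nabla c(x)=0$ is an *infeasible stationary point*.

Wächter and Biegler [15] and Byrd, Marazzi and Nocedal [4] showed that line search methods which satisfy the linearized constraints exactly can converge to infeasible points that are not even stationary for the violation. One remedy is to relax the linearized constraints by means of a bounded range-space step [3, 11]. The algorithm of Liu and Yuan [12] bounds this step by a multiple of $\|\nabla c\|$, as do those of [1, 5]. It asks for positive definiteness of the Hessian only on the null space of the constraint Jacobian, so that exact second derivatives can be used.

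The convergence theorems for these methods list an infeasible stationary point among the possible outcomes. This outcome is commonly read as evidence of local infeasibility, and known results seem to support that reading. Steepest descent on $c$, which is what the range-space steps imitate, avoids strict saddle points from almost every starting point, for almost every constant step-size [10, 13]. The local analyses of infeasibility detection in [2, 6] concern minimizers of the violation.

We ask which infeasible stationary points attract the algorithm of [12] when exact Hessians are used. Let $x^*$ be such a point, nondegenerate in the sense of Assumption 2.3, and put

$$G=\nabla^2c(x^*),\qquad W=\{d:\ \nabla f(x^*)^Td=0,\ \nabla h(x^*)^Td=0\}.$$

Theorem 4.3 concerns sufficiently short range-space steps. It states that $x^*$ attracts, in the sense of Definition 2.2, if and only if

- (A) $G$ is positive definite, or
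- (B) $G$ is negative definite on $W$ and has exactly $n-m$ negative eigenvalues.

Thus, among these saddle points, none of index below $n-m$ attracts, while some of index $n-m$ do. We know of no earlier classification of this kind.

In case (B) the multipliers diverge in the direction $-h(x^*)$. On the null space, the Hessian of the Lagrangian then behaves like a large negative multiple of $G$. It passes the test of positive definiteness precisely because every null-space direction has negative curvature for the violation. A simple instance is the projection of a point onto a hyperbola:

$$\min\ \tfrac12\left[(x_1+1)^2+x_2^2\right]\quad\text{s.t.}\quad \tfrac14+\tfrac12(x_1^2-x_2^2)=0. \tag{1.2}$$

Every feasible point is regular, and $c$ has no infeasible local minimizer. Nevertheless, with the Cauchy step of [12] and exact Hessians, the algorithm converges to the origin from an open set of starting points. It takes unit steps and reduces both $f$ and $|h|$ at every iteration.

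For $m=1$ we obtain two further results. Theorem 5.1 covers all range-space steps admitted in [12], under an explicit bound on their length. Theorem 5.2 describes a second mode of convergence, in which the reduced gradient need not vanish. Given a Lipschitz constraint Hessian and explicit bounds on the parameters, this mode occurs at every nonsingular saddle point of index $n-1$ where $\nabla f\neq0$.

Several ideas come from earlier work. The geometry of case (B) is that of a point where a path of local minimizers of a parametric program ends through loss of regularity, as in Jongen, Jonker and Twilt [9]. Our search for an attracting ray is modeled on the study of Newton's method at singular roots [7]. Izmailov and Solodov [8] studied attraction to critical multipliers at feasible degenerate points, and Sporre and Forsgren [14] related diverging multiplier directions to false convergence of interior methods. The Hessians in our runs are unbounded, so these runs lie outside Assumption 4.1 of [12], and no theorem of that paper is contradicted.

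Section 2 states the algorithm and the assumptions. In Section 3 we rescale the iteration and analyze its limit. The classification is proved in Section 4, the case of one constraint is treated in Section 5, and Section 6 has concluding remarks.

All norms are Euclidean unless stated otherwise. The columns of $\nabla h$ are the constraint gradients. A superscript $k$ denotes evaluation at $x^k$. The *index* of a symmetric matrix is the number of its negative eigenvalues. Subspaces converge if their orthogonal projectors do.

## 2. The algorithm and its infeasible stationary points

**2.1. The algorithm.** Let $\phi(x;\rho)=f(x)+\rho\|h(x)\|$. The following is Algorithm 3.1 of [12] for problem (1.1), with the Hessian used in Theorem 6.4(2) of that paper.

**Algorithm 2.1** *Given $(x^0,v^0)\in\Re^n\times\Re^m$, $\rho_0>0$, $\sigma\in(0,1/2)$ and $\tau\in(0,1)$, repeat for $k=0,1,\dots$*

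**Step 1** *Stop at a KKT point or an infeasible stationary point. Otherwise choose a range-space step $d_p^k$.*

**Step 2** *With $B_k=\nabla^2f^k+\sum_jv_j^k\nabla^2h_j^k$, solve*

$$B_kd^k+\nabla h^kv^{k+1}=-\nabla f^k,\qquad (\nabla h^k)^T(d^k-d_p^k)=0. \tag{2.1}$$

**Step 3** *Put $u^k=d^k-d_p^k$ and $\Delta_k=\|h^k\|-\|h^k+(\nabla h^k)^Td_p^k\|$. Choose $\rho_{k+1}\ge\rho_k$ so that*

$$\pi_k:=(\nabla f^k)^Td^k-\rho_{k+1}\Delta_k\le-(1-\tau)\rho_{k+1}\Delta_k-\tfrac12(u^k)^TB_ku^k. \tag{2.2}$$

**Step 4** *Set $x^{k+1}=x^k+\alpha_kd^k$, where $\alpha_k$ is the largest number in $(0,1]$ with*

$$\phi(x^k+\alpha_kd^k;\rho_{k+1})-\phi(x^k;\rho_{k+1})\le\sigma\alpha_k\pi_k. \tag{2.3}$$

Let $N_k$ be the null space of $(\nabla h^k)^T$. We call a run *pure* if it is infinite and, for every $k$, the matrix $\nabla h^k$ has full column rank, $B_k$ is positive definite on $N_k$, and $\alpha_k=1$. A pure run needs neither a Hessian modification nor backtracking. The *reduced gradient* is the orthogonal projection of $\nabla f^k$ onto $N_k$.

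**2.2. The range-space step.** The steps admitted in [12] are those with

$$\Delta_k\ge\kappa_1\|\nabla c^k\|^2/\|h^k\|,\qquad\|d_p^k\|\le\kappa_2\|\nabla c^k\|, \tag{2.4}$$

where $0<\kappa_1\le\kappa_2$. For general $m$ we consider inexact damped Cauchy steps:

$$\|d_p^k+\kappa\nabla c^k\|\le\epsilon\kappa\|\nabla c^k\|,\qquad \kappa>0,\quad 0\le\epsilon\le1/2. \tag{2.5}$$

If $\kappa\|\nabla h^k\|^2\le1/5$, then (2.5) gives

$$\|h^k\|^2-\|h^k+(\nabla h^k)^Td_p^k\|^2\ge\kappa\left(1-\tfrac94\kappa\|\nabla h^k\|^2\right)\|\nabla c^k\|^2\ge\tfrac12\kappa\|\nabla c^k\|^2 .$$

Hence (2.4) holds with $\kappa_1=\kappa/4$ and $\kappa_2=2\kappa$. The Cauchy step of [12, Lemma 2.1] equals $-\nabla c^k$ whenever $\|\nabla h^k\|\le1$. Other values of $\kappa$ correspond to multiplying $h$ by $\sqrt\kappa$.

For $m=1$, system (2.1) depends on $d_p^k$ only through the number

$$\hat\kappa_k=-(\nabla c^k)^Td_p^k/\|\nabla c^k\|^2, \tag{2.6}$$

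so it is unchanged if $d_p^k$ is replaced by $-\hat\kappa_k\nabla c^k$. Convexity of the norm gives $\Delta_k\le-(\nabla c^k)^Td_p^k/\|h^k\|$. Therefore (2.4) implies $\hat\kappa_k\in[\kappa_1,\kappa_2]$.

**Definition 2.2** *A point $x^*$ attracts the algorithm with damping $\kappa$ if there are $\epsilon>0$ and a nonempty open set $\Omega\subset\Re^n\times\Re^m$ with the following property. For every $(x^0,v^0)\in\Omega$ and every choice of steps (2.5), the algorithm generates a pure run in which $x^k\to x^*$ and the reduced gradient tends to zero.*

**2.3. Nondegenerate points.** From now on $x^*=0$ is an infeasible stationary point. Put

$$h^*=h(0),\qquad a=\nabla f(0),\qquad H=\sum_jh_j^*\nabla^2h_j(0),\qquad G=\nabla^2c(0).$$

Let the columns of $E\in\Re^{m\times(m-1)}$ be an orthonormal basis of the orthogonal complement of $h^*$, and let $C=\nabla h(0)E$. Both matrices are empty if $m=1$. Since $\nabla h(0)h^*=0$, the matrices $C$ and $\nabla h(0)$ have the same range, and $G=H+CC^T$.

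Let $V$ be the range of $[a\ \ C]$ and $\Pi$ the orthogonal projector onto $V$. Then $W=V^\perp$. The quadratic forms $G$ and $H$ have the same restriction to $W$, which we denote by $G_W$.

**Assumption 2.3**

*(1) $G$ is nonsingular;*

*(2) $V$ has dimension $m$, the largest possible;*

*(3) $G_W$ is nonsingular;*

*(4) if the operator $S$ defined below is positive definite, then its smallest eigenvalue is simple and the corresponding eigenvector is not in the range of $C$.*

By (1)–(3), $\Re^n=G^{-1}V\oplus W$. Hence $\Pi$ maps $G^{-1}V$ bijectively onto $V$. Denote the inverse by $L$, and define

$$w(x)=x-L\Pi x\in W,\qquad S=GL:V\to V .$$

For $p,p'\in V$ we have $p'^TSp=(Lp')^TG(Lp)$. So $S$ is symmetric and nonsingular; it is the Schur complement of $G_W$ in $G$. Moreover,

$$x^TGx=(\Pi x)^TS(\Pi x)+w(x)^TGw(x). \tag{2.7}$$

It follows that one of (A) and (B) holds if and only if

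$$S\text{ is positive definite and }G_W\text{ is positive or negative definite.} \tag{2.8}$$

We shall also use the identity

$$(I-\Pi)Hx=(I-\Pi)Gx=(I-\Pi)Gw(x). \tag{2.9}$$

By (3), the norm of this vector is bounded above and below by positive multiples of $\|w(x)\|$.

For $m=1$, items (2) and (3) say that $a\ne0$ and $a^TG^{-1}a\ne0$. Item (4) is then automatic, and $S$ is the scalar $\|a\|^2/(a^TG^{-1}a)$.

## 3. The limiting iteration

Assumption 2.3 is in force throughout this section. System (2.1) is singular at $x^*$, and we remove the singularity by measuring $x$ in units of the reciprocal multiplier. For $(h^*)^Tv\ne0$, define $(s,\zeta,X)$ by

$$v=(h^*+\zeta)/s,\qquad \zeta^Th^*=0,\qquad x=sX. \tag{3.1}$$

We omit the iteration index and mark the next iterate by $+$. Write the unknowns of (2.1) as $d=sD$ and $v^+=\omega h^*/s+E\eta$, and put $b=\nabla h(x)h^*/s$. Then (2.1) becomes

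$$(sB)D+\omega b+\nabla h(x)E\eta+\nabla f(x)=0,\qquad [\,b\ \ \nabla h(x)E\,]^T(D-d_p/s)=0. \tag{3.2}$$

The matrix $[\,b\ \ \nabla h(x)E\,]$ has the same range as $\nabla h(x)$. If $\omega\neq0$, a unit step gives

$$s^+=s/\omega,\qquad\zeta^+=s^+E\eta,\qquad X^+=\omega(X+D). \tag{3.3}$$

As $(s,\zeta)\to0$, we have $sB\to H$, $b\to HX$ and $\nabla c(x)/s\to GX$, uniformly for bounded $X$. For $d_p=-\kappa\nabla c(x)$, the limit of (3.2) is therefore

$$HD+\omega HX+C\eta+a=0,\qquad [\,HX\ \ C\,]^T(D+\kappa GX)=0. \tag{3.4}$$

Let $\mathcal D$ be the open set of $X$ for which this linear system in $(D,\omega,\eta)$ is nonsingular. On $\mathcal D$ we define the rational map

$$T_\kappa(X)=\omega(X+D).$$

**Lemma 3.1** *For every $X\in\mathcal D$,*

$$w(T_\kappa(X))=\omega(1-\omega)\,w(X). \tag{3.5}$$

*Let $l\in V$ be determined by $l^Ta=1$ and $C^Tl=0$. If $X=Lp$ and $l^TSp\ne0$, then $X\in\mathcal D$, the range of $[\,HX\ \ C\,]$ is $V$, and*

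$$D=-\kappa LSp,\qquad\omega=\frac{\kappa\,l^TS^2p-1}{l^TSp}. \tag{3.6}$$

*Proof.* The first equation of (3.4) gives $H(D+\omega X)\in V$. By (2.9), $w(D)=-\omega w(X)$, and (3.5) follows.

If $X=Lp$, then $HX=Sp-CC^TX$ lies in $V$, and $l^THX=l^TSp\ne0$. So the columns of $[\,HX\ \ C\,]$ form a basis of $V$. Since the restriction of $H$ to $W$ is nonsingular, so is system (3.4). Its second equation says that $\Pi D=-\kappa Sp$. Together with $w(D)=0$, this gives $D=-\kappa LSp$. Multiplying the first equation by $l^T$ and using $l^TH=l^TG$, we obtain $-\kappa\,l^TS^2p+\omega\,l^TSp+1=0$. □

For $\omega>1$, the factor in (3.5) has modulus less than one exactly when $\omega$ is below the golden ratio. We put

$$\Gamma=\frac{1+\sqrt5}{2},\qquad\theta_0=1-\frac1\Gamma=\frac{3-\sqrt5}{2}.$$

Suppose that $S$ is positive definite, with smallest eigenvalue $\lambda$. By Assumption 2.3(4), the corresponding eigenvector $q$ can be normalized by $l^Tq=1/\lambda$. Let $e=Lq$ and $\theta=\kappa\lambda$. At $X=-\xi e$ with $\xi>0$, formula (3.6) gives

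$$D=-\theta X,\qquad\omega=\theta+1/\xi,\qquad T_\kappa(X)=-(1-\theta)(1+\theta\xi)\,e. \tag{3.7}$$

For $0<\theta<1$ there is thus a fixed point $X^*=-\xi(\theta)e$, at which

$$\xi(\theta)=\frac{1-\theta}{1-\theta+\theta^2},\qquad\omega=\frac1{1-\theta}. \tag{3.8}$$

**Lemma 3.2** *Suppose that $S$ is positive definite, $\kappa\|S\|\le1$ and $\theta<\theta_0$. Then the derivative of $T_\kappa$ at $X^*$ has spectral radius less than one.*

*Proof.* Near $X^*$, the line $\Re e$ and the subspace $LV$ are invariant under $T_\kappa$, by (3.7) and (3.5). The derivative is therefore block triangular, with three diagonal blocks.

On the line, its eigenvalue is $\theta(1-\theta)$. On $LV$, the map is $Lp\mapsto\omega L(I-\kappa S)p$, and the components of $p$ along the other eigenvectors of $S$ vanish at $X^*$. So the eigenvalues of the second block are $(1-\kappa\lambda_i)/(1-\theta)\in[0,1)$, where $\lambda_i>\lambda$ are the other eigenvalues of $S$. Finally, $w(X^*)=0$, so by (3.5) the third block is multiplication by

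$$\omega(1-\omega)=-\theta/(1-\theta)^2 .$$

This number has modulus less than one because $\theta<\theta_0$. □

The next lemma passes from the limit back to the actual iteration. The line search is considered later.

**Lemma 3.3** *Let $\Lambda\subset(0,\infty)$ and $\mathcal K\subset\mathcal D$ be nonempty compact sets, and let $\iota\in\{1,-1\}$. Suppose that for all $X\in\mathcal K$ and $\kappa\in\Lambda$:*

*(i) $T_\kappa(X)$ is in the interior of $\mathcal K$;*

*(ii) $1<\omega<\Gamma$;*

*(iii) $\iota H$ is positive definite on the null space of $[\,HX\ \ C\,]^T$.*

*Then for every $\delta>0$ there are $\epsilon,r,r'\in(0,\delta)$ with the following property. Take unit steps, let each $d_p^k$ satisfy (2.5) with some $\kappa\in\Lambda$ that may depend on $k$, and start in the set*

$$X\in\mathcal K,\qquad 0<\iota s<r',\qquad\|\zeta\|<r. \tag{3.9}$$

*Then all iterates lie in this set. At each of them, $\nabla h^k$ has full column rank, $B_k$ is positive definite on $N_k$, and $D^k$ is within $\delta$ of the corresponding solution of (3.4). Moreover, $s_k\to0$, $x^k\to0$, and the reduced gradient tends to zero.*

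*Proof.* Let $X\in\mathcal K$, $0<\iota s<r$ and $\|\zeta\|<r$. By taking $r$ and $\epsilon$ small, we make the data of (3.2) as close as we wish to those of (3.4), uniformly on $\mathcal K\times\Lambda$. By compactness, we can thus ensure that (3.2) is nonsingular, that $D$ is within $\delta$ of the solution of (3.4), and that

$$X^+\in\mathcal K,\qquad 1<\omega_1\le\omega\le\omega_2<\Gamma,\qquad\|\eta\|\le M_0$$

for some constants $\omega_1,\omega_2$ and $M_0\ge1$. We can also ensure that $\iota sB$ is positive definite on the null space of $\nabla h(x)^T$. Since $\iota s>0$, so is $B$.

Put $r'=r/M_0$. By (3.3), the set (3.9) is invariant, $|s_{k+1}|\le|s_k|/\omega_1$, and $\zeta^k\to0$. In particular $x^k\to0$.

The first equation of (3.2) now gives $H(D^k+\omega_kX^k)+C\eta^k+a\to0$. As in Lemma 3.1,

$$\|w(X^{k+1})\|\le\omega_2(\omega_2-1)\|w(X^k)\|+o(1).$$

Since $\omega_2(\omega_2-1)<1$, we get $w(X^k)\to0$. Every limit point $X$ of $\{X^k\}$ therefore satisfies $HX\in V$, by (2.9). It also lies in $\mathcal D$, so $[\,HX\ \ C\,]$ has rank $m$ and its range is $V$. Hence the range of $\nabla h^k$ tends to $V$. Since $a\in V$, the reduced gradient tends to zero. □

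Replacing $\mathcal K$ by its interior in (3.9) defines a nonempty open set of pairs $(x,v)$. This will be our set $\Omega$.

## 4. The classification

We first draw consequences from the convergence of a pure run.

**Lemma 4.1** *Suppose that Assumption 2.3(2) holds and that a pure run converges to $x^*$. Then $H$ is positive or negative semidefinite on the limit of some subsequence of $\{N_k\}$. If the reduced gradient tends to zero, then $N_k\to W$.*

*Proof.* Since $d^k=x^{k+1}-x^k\to0$, equation (2.1) gives

$$\|\nabla h^kv^{k+1}+\nabla f^k\|=\|B_kd^k\|=o(1+\|v^k\|). \tag{4.1}$$

If $\{v^k\}$ were bounded, then $a$ would lie in the range of $C$, contrary to Assumption 2.3(2). So there is a subsequence along which $\|v^k\|\le\|v^{k+1}\|\to\infty$ and both $v^{k+1}/\|v^{k+1}\|$ and $N_{k+1}$ converge.

By (4.1), the limit of $v^{k+1}/\|v^{k+1}\|$ is in the kernel of $\nabla h(0)$. This matrix has rank $m-1$, so the limit is $\pm h^*/\|h^*\|$. Consequently $B_{k+1}/\|v^{k+1}\|\to\pm H/\|h^*\|$. The first assertion follows because $B_{k+1}$ is positive definite on $N_{k+1}$.

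If the reduced gradient tends to zero, then the $m$-dimensional range of $\nabla h^k$ contains a vector tending to $a$. It also contains the columns of $\nabla h^kE$, which tend to those of $C$. These limits form a basis of $V$, so the range tends to $V$ and $N_k\to W$. □

**Lemma 4.2** *Suppose that items (1)–(3) of Assumption 2.3 hold. If $x^*$ attracts the algorithm with some damping $\kappa>0$, then (2.8) holds.*

*Proof.* By Lemma 4.1, $G_W$ is semidefinite. Being nonsingular, it is definite.

Consider any run as in Definition 2.2. The vector $\nabla c^k=Gx^k+o(\|x^k\|)$ is orthogonal to $N_k$, and $N_k\to W$. By (2.9), $w(x^k)=o(\|x^k\|)$. Hence

$$\|x^k\|=O(\|\Pi x^k\|),\qquad\nabla c^k=S\Pi x^k+o(\|x^k\|). \tag{4.2}$$

Since $u^k\in N_k$, we have $\Pi u^k=o(\|u^k\|)$. Also $x^{k+1}=x^k+d_p^k+u^k$ with $d_p^k=O(\|x^k\|)$. Applying (4.2) to $x^{k+1}$, we obtain

$$\|u^k\|\le\|x^{k+1}\|+O(\|x^k\|)\le O(\|x^k\|)+o(\|u^k\|).$$

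Thus $u^k=O(\|x^k\|)$, and

$$\Pi x^{k+1}=\Pi(x^k+d_p^k)+o(\|x^k\|). \tag{4.3}$$

Suppose that $S$ has a unit eigenvector $y\in V$ with a negative eigenvalue. Choose the run with

$$d_p^k=-\kappa\nabla c^k+\epsilon\kappa\|\nabla c^k\|\operatorname{sign}(y^Tx^k)\,y,$$

where $\operatorname{sign}(0)=1$. These steps satisfy (2.5). By (4.2) and (4.3),

$$|y^Tx^{k+1}|\ge|y^Tx^k|+\epsilon\kappa\|\nabla c^k\|-o(\|x^k\|).$$

We have $x^k\ne0$, since $\nabla h^k$ has full rank. As $G$ is nonsingular, $|y^Tx^k|$ is eventually strictly increasing. This contradicts $x^k\to0$. Hence the nonsingular operator $S$ is positive definite. □

We can now prove the main result.

**Theorem 4.3** *Let $x^*$ be an infeasible stationary point satisfying Assumption 2.3. There is $\bar\kappa>0$, depending on the problem and on $x^*,\sigma,\tau,\rho_0$, such that the following holds for every $\kappa\in(0,\bar\kappa)$. The point $x^*$ attracts Algorithm 2.1 with damping $\kappa$ if and only if*

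*(A) $G$ is positive definite, or*

*(B) $G$ is negative definite on $W$ and has index exactly $n-m$.*

*The set $\Omega$ can be chosen so that $(h^*)^Tv^k\to+\infty$ in case (A) and $(h^*)^Tv^k\to-\infty$ in case (B).*

*Proof.* Necessity is Lemma 4.2. Assume (2.8), and let $\iota$ be the sign of $G_W$.

Fix a ball $U$ about $0$ and constants $\gamma,M>0$ such that $\nabla f$ and $\nabla h$ are $M$-Lipschitz on $U$ and

$$0<\|h(x)\|\le M,\qquad\|\nabla h(x)\|\le M,\qquad\|\nabla c(x)\|\ge\gamma\|x\|\qquad(x\in U).$$

Choose $\bar\kappa$ so that every $\kappa<\bar\kappa$ satisfies $\kappa M^2\le1/5$, $\kappa\|S\|<\theta_0$ and

$$2(1+1/\rho_0)M\lambda^2\kappa\le(1-\sigma)(1-\tau)\gamma^2/(4M). \tag{4.4}$$

Fix such a $\kappa$. By Lemma 3.2, there is a norm in which $T_\kappa$ is a contraction near $X^*$. Let $\mathcal K$ be a small closed ball about $X^*$ in this norm, and let $\Lambda=\{\kappa\}$. Then condition (i) of Lemma 3.3 holds. At $X^*$ we have $\omega=1/(1-\theta)\in(1,\Gamma)$, and the null space in (iii) is $W$. So (ii) and (iii) hold if $\mathcal K$ is small enough.

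At $X^*$ we also have $D=-\theta X^*\neq0$. If $\mathcal K$ and $\delta$ are small enough, the iterates of Lemma 3.3 therefore lie in $U$ and satisfy $\|d^k\|\le2\kappa\lambda\|x^k\|$.

It remains to show that the line search accepts the unit steps. Write $\rho=\rho_{k+1}\ge\rho_0$. Taylor's formula gives

$$\phi(x^k+d^k;\rho)-\phi(x^k;\rho)-\pi_k\le\tfrac12(1+\rho)M\|d^k\|^2\le2(1+\rho)M\kappa^2\lambda^2\|x^k\|^2 .$$

Since $u^k\in N_k$, we have $(u^k)^TB_ku^k\ge0$. Then (2.2), and (2.4) with $\kappa_1=\kappa/4$, give

$$-\pi_k\ge(1-\tau)\rho\Delta_k\ge(1-\tau)\rho\,\kappa\gamma^2\|x^k\|^2/(4M).$$

By (4.4), the first quantity is at most $-(1-\sigma)\pi_k$. This is (2.3) with $\alpha_k=1$, so $x^*$ attracts. The last assertion follows from $(h^*)^Tv^k=\|h^*\|^2/s_k$. □

**Corollary 4.4** *Suppose that $x^*$ satisfies Assumption 2.3 and (B). Then every problem sufficiently close to (1.1) in the $C^2$ norm near $x^*$ has a nearby infeasible saddle point that attracts the algorithm for all sufficiently small $\kappa$. For every $1\le m<n$, these hypotheses hold for some feasible problem with a strongly convex objective, in which every feasible point is regular and $c$ has no infeasible local minimizer.*

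*Proof.* The perturbation of $\nabla c$ is small in the $C^1$ norm. Since $G$ is nonsingular, the perturbed violation has a stationary point near $x^*$, and this point is infeasible. The dimension of $V$ there is at most $m$ by stationarity, and at least $m$ by lower semicontinuity of the rank. Thus $V$, $W$, $G$, $S$ and the range of $C$ vary continuously. Assumption 2.3 and (B) persist, and Theorem 4.3 applies.

For the second assertion, take $f(x)=x_1+\frac12\|x\|^2$ and

$$h(x)=\Big(\tfrac14+\tfrac12\big(x_1^2-x_2^2-\dots-x_{n-m+1}^2\big),\ x_{n-m+2},\ \dots,\ x_n\Big).$$

The feasible set is nonempty, $\nabla h$ has full rank on it, and the origin is the only infeasible stationary point. There $G_W=-\frac14I$ and $S=\operatorname{diag}(\frac14,1,\dots,1)$. The eigenvector of $S$ for $\frac14$ is $a$, which is not in the range of $C$. □

The classification also gives an inexpensive test. Consider a run as in Definition 2.2 whose limit satisfies Assumption 2.3, and take an arbitrary unit vector $z^k\in N_k$. Since $N_k\to W$, the number $(z^k)^T\nabla^2c^kz^k$ eventually has the sign of $G_W$ and is bounded away from zero. Thus one Hessian-vector product distinguishes (A) from (B). In case (B), $(\nabla c^k)^Tz^k=0$ and Taylor's formula show that $c(x^k+tz^k)<c(x^*)$ for every sufficiently small fixed $t\ne0$ and all large $k$.

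## 5. Problems with one constraint

Let $m=1$. Then $\nabla h(0)=0$ and $G=H=h^*\nabla^2h(0)$. Replacing $h$ by $-h$ if necessary, we assume $h^*>0$. For nonsingular $G$, condition (B) together with Assumption 2.3 amounts to

$$G\text{ has exactly one positive eigenvalue, and }a^TG^{-1}a>0. \tag{5.1}$$

Indeed, $W$ is the $G$-orthogonal complement of $G^{-1}a$. In the notation of Section 3,

$$e=G^{-1}a,\qquad\lambda=\|a\|^2/(a^TG^{-1}a).$$

In this case the bound on the damping can be made explicit, and all the range-space steps of [12] can be covered.

**Theorem 5.1** *Let $m=1$, let $G$ be nonsingular, and suppose that (5.1) holds and*

$$\kappa_2\lambda<(3-\sqrt5)/2.$$

*Then there is a nonempty open set $\Omega$, independent of $\rho_0,\sigma,\tau$, such that every run from $\Omega$ with range-space steps satisfying (2.4) is pure and converges to $x^*$. Along the run, the reduced gradient tends to zero, and both $f$ and $|h|$ decrease strictly at every iteration. If $v^0$ is the least-squares multiplier at $x^0$, then $(x^0,v^0)\in\Omega$ for all $x^0$ near $x^*$ in an open cone with vertex $x^*$ and axis $G^{-1}a$.*

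*Proof.* By (2.6), we may apply Lemma 3.3 with $\Lambda=[\kappa_1,\kappa_2]$ and $\iota=-1$. Put $\theta_1=\kappa_1\lambda$ and choose $\bar\theta\in(\kappa_2\lambda,\theta_0)$. Let $\xi_-=\xi(\bar\theta)<1$, $\xi_+=1+\theta_1$, and

$$\mathcal K=\{-\xi e+w:\ \xi_-\le\xi\le\xi_+,\ w\in W,\ \|w\|\le r_0\}.$$

First let $w=0$ and $\theta\in[\theta_1,\kappa_2\lambda]$. By (3.7), the new value of $\xi$ is $F(\theta,\xi)=(1-\theta)(1+\theta\xi)$. This function increases in $\xi$, and it decreases strictly in $\theta$ when $0<\xi\le1$. Hence

$$\xi_-=F(\bar\theta,\xi_-)<F(\theta,\xi)\le1-\theta^2+\theta(1-\theta)\theta_1<\xi_+ .$$

Furthermore,

$$1<\theta_1+\frac1{1+\theta_1}\le\omega\le\bar\theta+\frac1{\xi_-}=\frac1{1-\bar\theta}<\Gamma .$$

For small $r_0$, continuity gives $\mathcal K\subset\mathcal D$, conditions (ii) and (iii) of Lemma 3.3, and a new value of $\xi$ in $(\xi_-,\xi_+)$ throughout $\mathcal K$. By (3.5), the new $w$ has norm less than $r_0$. So (i) holds as well.

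We check the line search. At $w=0$ we have $D=-\theta X$, and therefore

$$a^TD=\theta\xi\,a^Te>0,\qquad -X^TGD=\theta\xi^2a^Te>0,\qquad D^TGD=\theta\,(-X^TGD).$$

Take $r_0$ and $\delta$ small. Since $s<0$, the first relation shows that $\nabla f^Td$ is at most a fixed negative multiple of $|s|$. As $d=O(|s|)$, we get

$$f(x+d)-f(x)\le\tfrac12\nabla f^Td<0. \tag{5.2}$$

The numbers $h(x)$, $h(x+d)$ and $h(x)+\nabla h^Td$ are positive. Hence, as $s\to0$,

$$h^*\Delta=s^2\big(-X^TGD+o(1)\big),\qquad h^*\big(h(x+d)-h(x)+\Delta\big)=s^2\big(\tfrac12D^TGD+o(1)\big).$$

Since $\theta<\theta_0<1$, the other two relations give

$$h(x+d)-h(x)\le-\tfrac12\Delta<0. \tag{5.3}$$

Inequalities (5.2) and (5.3) imply (2.3) with $\alpha_k=1$, for every positive penalty parameter and every $\sigma<1/2$.

Finally, let $x^0=ty$ with $t>0$ and $y$ near $e$, and let $v^0=-(\nabla h^0)^T\nabla f^0/\|\nabla h^0\|^2$. As $t\to0$,

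$$s_0=h^*/v^0=-t\big(\|Gy\|^2/(a^TGy)+o(1)\big),$$

uniformly in $y$. The ratio in parentheses equals one at $y=e$. So $s_0$ is small and negative, and $X^0$ is close to $-e$, which is an interior point of $\mathcal K$. □

In problem (1.2) we have $G=\frac14\operatorname{diag}(1,-1)$, $a=(1,0)^T$ and $\lambda=1/4$. The Cauchy step of [12] satisfies (2.4) with $\kappa_1=1/2$ and $\kappa_2=1$ near the origin. This proves the claim made in the introduction.

We now drop the requirement that the reduced gradient tend to zero. So far the multiplier has grown by a factor below $\Gamma$ at each step. When the factor exceeds $\Gamma$, the multiplier can grow so fast that the objective disappears from the limiting iteration.

**Theorem 5.2** *Let $m=1$, let $G$ be nonsingular, and let $a\ne0$.*

*(a) Suppose that $\nabla^2h$ is Lipschitz near $x^*$, that $G$ has exactly one positive eigenvalue $\lambda_+$, and that*

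$$\beta:=2(1-\sigma)(1-\tau)>\max\{\Gamma,\ \kappa\lambda_+\}. \tag{5.4}$$

*Then there are $\epsilon>0$ and a nonempty open set $\Omega$ such that, for every $\rho_0>0$, every run from $\Omega$ with steps (2.5) is pure and converges to $x^*$.*

*(b) If some pure run with steps (2.4) converges to $x^*$, then the index of $G$ is $0$, $1$ or $n-1$.*

*Proof.* (a) For unit vectors $Y$ with $Y^TGY>0$, let

$$\Theta(Y)=\kappa\|GY\|^2/(Y^TGY).$$

As $Y$ turns from the positive eigenvector of $G$ toward a negative one, $\Theta$ passes continuously from $\kappa\lambda_+$ to $+\infty$. By (5.4), the set where $\Gamma<\Theta<\beta$ is a nonempty open subset of the sphere. Choose $\bar Y$ in it with $a^T\bar Y\ne0$. Let $\mathcal Y$ be the compact set of unit vectors within $2r$ of $\bar Y$ or $-\bar Y$. For small $r,\epsilon>0$, every $Y\in\mathcal Y$ satisfies

$$a^TY\ne0,\qquad Y^TGY>0,\qquad\Gamma<(1-\epsilon)\Theta(Y),\qquad(1+\epsilon)\Theta(Y)<\beta .$$

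Write $x=tY$ and $v=h^*/s$ with $s=-\chi t$, where $Y\in\mathcal Y$ and $t,\chi>0$ are small. In this proof we put $d=tD$ and $v^+=\omega v$. With $b=h^*\nabla h(x)/t$ and $\hat\kappa$ from (2.6), system (2.1) reads

$$(sB)D+\omega b=\chi\nabla f(x),\qquad b^T\big(D+\hat\kappa\nabla c(x)/t\big)=0.$$

Here $sB=G+O(t)$, and both $b$ and $\nabla c(x)/t$ equal $GY+O(t)$. So this is an $O(t+\chi)$ perturbation of the nonsingular system

$$GD+\omega GY=0,\qquad Y^TG(D+\hat\kappa GY)=0.$$

Consequently

$$D=-\theta Y+O(t+\chi),\qquad\omega=\theta+O(t+\chi),\qquad\text{where }\theta=(\hat\kappa/\kappa)\Theta(Y).$$

By (2.5), $|\hat\kappa/\kappa-1|\le\epsilon$. Hence $\theta$ lies in a fixed compact subset of $(\Gamma,\beta)\subset(\Gamma,2)$. A unit step gives

$$\frac{t^+}{t}=\theta-1+O(t+\chi),\qquad\frac{\chi^+}{\chi}=\frac1{\theta(\theta-1)}+O(t+\chi),\qquad Y^+=-Y+O(t+\chi).$$

For small $t+\chi$, both ratios are positive and bounded by a constant less than one.

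Define $\Omega$ by $\|Y-\bar Y\|<r$ and $0<t,\chi<\delta$. For small $\delta$, induction shows that $t_k$ and $\chi_k$ decrease geometrically and that $(-1)^kY^k$ moves a total distance $O(\delta)<r$. Thus $Y^k$ stays in $\mathcal Y$ and $x^k\to0$.

Since $G$ has one positive eigenvalue and $Y^TGY>0$, it is negative definite on the orthogonal complement of $GY$. As $s<0$, the matrix $B$ is positive definite on the null space of $\nabla h(x)^T$ for small $\delta$.

It remains to check the line search. We have

$$h^*\Delta=t^2\big(\theta\,Y^TGY+O(\delta)\big),\qquad h^*\big(h(x+d)-h(x)+\Delta\big)=t^2\big(\tfrac12\theta^2\,Y^TGY+O(\delta)\big).$$

With $\rho$ the updated penalty parameter, it follows that

$$\phi(x+d;\rho)-\phi(x;\rho)-\pi\le O(t^2)+\big(\theta/2+O(\delta)\big)\rho\Delta. \tag{5.5}$$

By (2.2), $(1-\tau)\rho\Delta\le-\pi$ and $\nabla f^Td\le\tau\rho\Delta$. Since $a^TY\ne0$ on $\mathcal Y$, we have $|\nabla f^Td|\ge\gamma t$ for a constant $\gamma>0$. If $\nabla f^Td<0$, then $-\pi\ge\gamma t$. Otherwise $-\pi\ge(1-\tau)\gamma t/\tau$. In both cases $t^2=O(\delta)|\pi|$, uniformly in $\rho$. So the right-hand side of (5.5) is at most

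$$\Big(\frac{\theta}{2(1-\tau)}+O(\delta)\Big)|\pi|.$$

For small $\delta$ this is at most $(1-\sigma)|\pi|$, because $\theta$ stays in a compact subset of $(\Gamma,\beta)$. Hence the unit step is accepted.

(b) By Lemma 4.1, $G$ is semidefinite on a hyperplane. Its index is therefore at most $1$ or at least $n-1$. If the index were $n$, then $c$ would be strictly concave near $x^*$. For large $k$ we would have

$$c^{k+1}\le c^k+(\nabla c^k)^Td^k=c^k-\hat\kappa_k\|\nabla c^k\|^2<c^k<c(x^*),$$

which contradicts $c^k\to c(x^*)$. □

Condition (5.4) holds, for example, if $\sigma,\tau\le0.1$ and $\kappa\lambda_+\le1.6$. When $n=2$, every nonsingular saddle point has exactly one positive eigenvalue, so part (a) applies to all of them at which $\nabla f\ne0$ and its other hypotheses hold.

Part (a) also applies when $a^TG^{-1}a<0$. In that case Assumption 2.3 holds but neither (A) nor (B) does. Hence the condition on the reduced gradient cannot be removed from Theorem 4.3.

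## 6. Conclusion

We have determined which nondegenerate infeasible stationary points of an equality constrained problem attract the null-space algorithm with exact Hessians and short range-space steps, in the sense of Definition 2.2. Besides the local minimizers of the violation there is exactly one other type, a saddle point of index $n-m$ with negative curvature on $W$. This type survives perturbation of the problem, and neither the line search nor the test of the reduced Hessian reveals it. The curvature of the violation along any single null-space vector does reveal it, so this curvature is worth checking before local infeasibility is reported.

Our results do not cover inequality constraints, or runs that modify the Hessian or shorten the step infinitely often. For pure runs whose reduced gradient does not tend to zero, Theorem 5.2 leaves open the case $m\ge2$ and the saddle points of index one when $m=1$ and $n\ge3$.
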